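# Efficient Linear Regression with Weak Exogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how precisely a coefficient can be estimated in a time series regression with many regressors that respond to past errors for finitely many periods. Mikusheva and Sølvsten showed that least squares is biased in this model and proposed a correctly centered instrumental variables estimator. We show that their estimator can be inefficient by an arbitrarily large factor. When the number of regressors is a vanishing fraction of the sample size, we construct an asymptotically Gaussian estimator with consistent standard errors that attains the exact local minimax bound. It needs no knowledge of the feedback direction or of the error distribution. With proportionally many strictly exogenous controls and Gaussian errors, we find the exact cost of robustness to feedback. The least squares variance must be multiplied by $1/(1-\tau^2)$, where $\tau$ is the ratio of a trace to a nuclear norm, and an explicit instrument attains this bound.

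## 1 Introduction

In most time series regressions, today's shock moves tomorrow's regressors. Mikusheva and Sølvsten (2025), henceforth MS, showed that such feedback causes a first-order bias in least squares (OLS) when the number of regressors $K$ is large relative to the sample size $T$. In their main model $x_t=\tilde x_t+\alpha\varepsilon_{t-1}$, where $\tilde x_t$ is strictly exogenous and $\alpha$ is unknown. They remove the bias with an instrumental variables (IV) estimator whose instrument is a transformation $(I-\Gamma')X$ of the regressors. They prove asymptotic Gaussianity when $K/T\to0$, and also for $K$ proportional to $T$ if the errors are Gaussian. They leave the optimal choice of $\Gamma$ open, and we know of no efficiency bound for their model.

We provide such bounds, together with estimators that attain them. There are three sets of results.

First, we lower the variance under the assumptions of Theorem 5 of MS, which covers $K/T\to0$. (Theorem numbers refer to their arXiv version.) Let $\sigma^2$ be the error variance, $S=\sum_t\tilde x_t\tilde x_t'$, and $s=\sigma^2\alpha'(S/T)^{-1}\alpha$. For a contrast $r'\beta$, the asymptotic variance falls from

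$$\sigma^2r'\big(S+T\sigma^2\alpha\alpha'\big)^{-1}r\qquad\text{to at most}\qquad\sigma^2r'\big(S+(1+s)T\sigma^2\alpha\alpha'\big)^{-1}r. \tag{1}$$

In the feedback direction, the ratio of these two expressions is $(1+s+s^2)/(1+s)$, which is unbounded in $s$. The construction covers feedback of any fixed length.

Second, we prove that no estimator does better. The right side of (1) is the exact local minimax variance given $S$ and $\alpha$. With further leads and lags, our estimator attains the exact bound at designs whose autocovariances are those of a stable vector autoregression.

Third, we allow $K$ to be proportional to $T$. The OLS variance is then unattainable in general, even when the feedback is arbitrarily weak. We compute the unavoidable inflation factor as a function of the controls. We also find the $\Gamma$ that attains it when all but $o(T)$ regressors are known to be strictly exogenous. Without that knowledge, we obtain the exact minimax factor over a class of designs defined by the size of the MS correction. Along the way, we replace the conservative standard errors of Theorem 6 of MS by consistent ones.

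The results have two limits. The gain in (1) uses the assumed length of the feedback, and understating that length can make the new estimator inconsistent even for small $K$. Also, for $K$ proportional to $T$ we determine the bound near $\alpha=0$ and, with one-period feedback, in the worst case over $\alpha$. We do not determine it at each fixed $\alpha\neq0$.

The paper builds on three lines of work. The closest is MS. Our first step is their estimator, and we use their device of rotating the feedback into finitely many columns and partialling out the rest by an oblique projection. For one regressor and many exogenous controls, Mikusheva, Sølvsten and Jing (2026) choose the valid instrument closest to OLS in Frobenius norm. They show that it is best in a linear class under homoskedasticity and an isotropic regressor. We compare with all estimators, and the relevant norm turns out to be the operator norm.

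The second line gains precision from additional moments. Hausman, Newey and Taylor (1987) use residuals as instruments, and Ahn and Schmidt (1995) exploit the absence of serial correlation in panels. Hansen (1985) and West, Wong and Anatolyev (2009) study instruments built from many lags. That a restricted feedback rule carries information is also familiar in closed-loop system identification (Forssell and Ljung, 1999). Our extra moments are of this general kind. The new difficulty is that their directions must be estimated from a high-dimensional and otherwise unrestricted design, which creates a bias of its own.

The third line gives lower bounds for adaptively collected data (Khamaru et al., 2021; Lin et al., 2023; Shen et al., 2026). Those papers do not restrict the feedback to be linear and of finite length, so their bounds do not apply here.

Section 2 sets out the model and the MS estimator. Section 3 defines the new estimator and establishes its efficiency. Section 4 treats proportionally many regressors. Appendix A contains the proofs.

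**Notation.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $A^+$ for the Moore–Penrose inverse. The orthogonal projection on the columns of $Z$ is $P_Z=I-M_Z$. Positive constants $c$ and $C$ do not depend on $T$ and may change between displays. Order symbols applied to vectors and matrices refer to $\|\cdot\|$. We let $\mathcal Z$ denote a standard Gaussian variable.

## 2 The model and the benchmark

### 2.1 Model and assumptions

We observe $y_t=x_t'\beta+\varepsilon_t$ and $x_t\in\mathbb R^K$ for $t=1,\dots,T$. The target is $\theta=r'\beta$ for a known $r\ne0$. Write $S=\tilde X'\tilde X$ and $\alpha=[\alpha_1,\dots,\alpha_L]$. Everything except $L$ may vary with $T$.

**Assumption 1.**

(i) $x_t=\tilde x_t+\sum_{\ell=1}^L\alpha_\ell\varepsilon_{t-\ell}$, where $\alpha$ and $\tilde X=[\tilde x_1,\dots,\tilde x_T]'$ are non-random and $\tilde X$ has rank $K$.

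(ii) $\varepsilon_{1-L},\dots,\varepsilon_T$ are i.i.d. with mean zero, variance $\sigma^2\ge c$ and fourth moment at most $C$.

(iii) $\alpha_\ell'(S/T)^{-1}\alpha_\ell\le C$ for every $\ell$.

This is the model of MS conditionally on $\tilde X$. Our results hold along every sequence of designs that satisfies the stated conditions. Random designs for which the conditions hold in probability are therefore covered by conditioning.

### 2.2 The bias-corrected IV estimator

Let $D$ be the cyclic lag matrix, so $(Dv)_t=v_{t-1}$ with $v_0=v_T$. It differs from the lag matrix of MS in one entry, and it is orthogonal. For $\|\Gamma\|<1$, put

$$\hat\beta(\Gamma)=\big(X'(I-\Gamma)X\big)^{-1}X'(I-\Gamma)y,\qquad M_\Gamma=I-X\big(X'(I-\Gamma)X\big)^{-1}X'(I-\Gamma). \tag{2}$$

MS propose $\hat\Gamma=\sum_\ell\hat\gamma_\ell D^\ell$, where $\hat\gamma$ solves

$$\operatorname{tr}\big[D^{-\ell}(I-\Gamma)M_\Gamma\big]=0,\qquad \ell=1,\dots,L. \tag{3}$$

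They establish existence of a solution for $L=1$. Lemma 3 shows that for any $L$, if $K/T\to0$, there is eventually a unique solution with $\sum_\ell|\hat\gamma_\ell|\le1/3$. Write

$$\hat\beta=\hat\beta(\hat\Gamma),\qquad \hat M=M_{\hat\Gamma},\qquad e=y-X\hat\beta,\qquad\hat\sigma^2=e'e/\|\hat M\|_F^2.$$

When $K/T\to0$, the asymptotic variance of $r'\hat\beta$ is

$$v^{\rm IV}_T=\sigma^2r'(S+T\sigma^2\alpha\alpha')^{-1}r.$$

## 3 An efficient estimator

### 3.1 The idea behind the second step

Take a single regressor $x_t=\tilde x_t+a\varepsilon_{t-1}$ and $\sigma=1$. Suppose $\tilde x_t$ has unit mean square and no serial correlation. The usual moment $\sum_tx_t\varepsilon_t(\beta)$, where $\varepsilon_t(\beta)=y_t-x_t\beta$, carries information $T(1+a^2)$. Now consider

$$\sum_t\big\{x_{t+2}-a\,\varepsilon_{t+1}(\beta)\big\}\,\varepsilon_t(\beta).$$

At the true $\beta$ this equals $\sum_t\tilde x_{t+2}\varepsilon_t$, which has variance $T$ and is uncorrelated with the usual moment. An error $\delta$ in $\beta$ leaves $a\delta x_{t+1}$ inside the braces. Since $x_{t+1}$ contains $a\varepsilon_t$, the mean moves by about $Ta^2\delta$. An error in $a$ alone does not move it. The new moment thus adds information $Ta^4$.

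With many regressors, we must estimate which combination of them to use. The estimated combination depends on the errors, and this produces a bias of order $K/T$. We remove it with a second set of trace equations, which are linear.

### 3.2 Definition of the estimator

Fix a finite set of integers $\mathcal J$ that contains $L+1,\dots,2L$ and none of $1,\dots,L$. The simplest case is $L=1$ and $\mathcal J=\{2\}$. The set $\mathcal K=\{j-\ell:j\in\mathcal J,\,1\le\ell\le L\}$ contains $1,\dots,L$ but not $0$. Let $\iota$ be the $|\mathcal K|\times L$ matrix that selects the coordinates $1,\dots,L$. Define

$$Z=[D^{-j}X]_{j\in\mathcal J},\qquad\tilde Z=[D^{-j}\tilde X]_{j\in\mathcal J},\qquad U=[D^{-k}\varepsilon]_{k\in\mathcal K},\qquad\hat U=[D^{-k}e]_{k\in\mathcal K}.$$

Set $\alpha_j=0$ for $j\notin\{1,\dots,L\}$, and let $\Psi$ have the $K\times1$ block $\alpha_{j-k}$ in position $(j,k)\in\mathcal J\times\mathcal K$. Apart from finitely many boundary rows, $Z=\tilde Z+U\Psi'$. The ideal extra instruments and their strength are

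$$V=\sigma^2\tilde Z(\tilde Z'\tilde Z/T)^+\Psi\iota,\qquad\Lambda=\sigma^2\iota'\Psi'(\tilde Z'\tilde Z/T)^+\Psi\iota. \tag{4}$$

The estimator is computed in three steps.

*Instruments.* Let $\hat\Pi=\hat U'P_Z\hat U/e'e$ and

$$\hat V=(P_Z\hat U-\hat U\hat\Pi)(I-\hat\Pi)^{-1}\iota,\qquad\hat\alpha=X'[De,\dots,D^Le]/e'e.$$

*Centered moments.* Choose the coefficients of $H=I-\sum_{k\in\mathcal K}\lambda_kD^{-k}$ to solve

$$\operatorname{tr}(D^kM_ZH\hat M)=0,\qquad k\in\mathcal K. \tag{5}$$

For $k\in\mathcal K$, put

$$\xi_k=e'D^ke-\hat\sigma^2\operatorname{tr}(\hat M'D^k\hat M),\qquad\zeta_k=e'D^kP_ZHe-\hat\sigma^2\operatorname{tr}(\hat M'D^kP_ZH\hat M).$$

Then $\hat g=\iota'(I-\hat\Pi)^{-1}(\zeta-\hat\Pi\xi)$ is a bias-corrected version of $\hat V'e$.

*Update.* With $\hat Q=X'X+\hat\alpha\hat V'(\hat V\hat\alpha'-X)$, let

$$\hat\theta=r'\hat\beta-r'\hat Q^{-1}\hat\alpha\hat g,\qquad\hat v_T=\hat\sigma^2\big\|r'\hat Q^{-1}(X-\hat V\hat\alpha')'\big\|^2.$$

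### 3.3 Inference

**Assumption 2.**

(i) The largest diagonal elements of $P_{\tilde X}$ and of $P_{\tilde Z}$ tend to zero.

(ii) $\sum_{j\in\mathcal J}\|\alpha'h_j\|^2\le C\|\tilde Zh\|^2/T$ for all $h=(h_j)_{j\in\mathcal J}$ with $h_j\in\mathbb R^K$.

Part (i) implies $K/T\to0$ but imposes no rate. Part (ii) is the analogue of Assumption 1(iii) for $Z$, and it allows collinear columns such as repeated intercepts. If $L=1$ and $\mathcal J=\{2\}$, then $\tilde Z$ is a row permutation of $\tilde X$. In that case (ii) is automatic and (i) is the leverage condition of Theorem 5 of MS.

**Theorem 1 (Variance reduction).** *Suppose Assumptions 1 and 2 hold. Then $\hat\theta$ is well defined with probability approaching one. There is a non-random $v_T$ such that*

$$\frac{\hat\theta-\theta}{\sqrt{v_T}}\Rightarrow N(0,1),\qquad\frac{\hat v_T}{v_T}\xrightarrow{p}1,\qquad v_T\le\sigma^2r'\big(S+T\sigma^2\alpha(I+\Lambda)\alpha'\big)^{-1}r.$$

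*In comparison, $(r'\hat\beta-\theta)/\sqrt{v_T^{\rm IV}}\Rightarrow N(0,1)$.*

Since $\Lambda$ is positive semi-definite, $v_T\le v_T^{\rm IV}$ for every design, contrast and error distribution. For $L=1$ and $\mathcal J=\{2\}$ we have $\Lambda=s$, which gives (1).

The gain can be large. The simulation design in Section 2 of MS has $s=2.25$, $r$ proportional to $\alpha$, and AR(1) regressors with coefficient $\rho=0.8$. In the limit $K/T\to0$ of that design, $\mathcal J=\{2\}$ divides the variance by at least $2.5$. The choice $\mathcal J=\{0,2,3\}$ gives $\Lambda=s(1+\rho^2+\rho^4)/(1-\rho^4)$ and divides it by about $6.4$.

### 3.4 Efficiency of the estimator

We localize around a given autocovariance structure. Fix an integer $p\ge0$. Let $\Theta$ be a symmetric block-circulant $TK\times TK$ matrix with eigenvalues in $[c,C]$, whose $K\times K$ blocks vanish at cyclic distance greater than $p$ from the diagonal. This is the form of the precision matrix of a stable VAR($p$) wrapped on a circle. Let $\Omega_j$ be block $(t+j,t)$ of $\Theta^{-1}$.

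Take $\mathcal J=\{1-p,\dots,2L+p\}\setminus\{1,\dots,L\}$ and $\Omega_{\mathcal J}=[\Omega_{i-j}]_{i,j\in\mathcal J}$. For a reference value $\alpha$ with $\|\alpha\|\le C$ and a fixed $\sigma>0$, define

$$\Lambda_*=\sigma^2\iota'\Psi'\Omega_{\mathcal J}^{-1}\Psi\iota,\qquad\mathcal I_*=\Omega_0+\sigma^2\alpha(I+\Lambda_*)\alpha',\qquad v_T^*=\sigma^2r'\mathcal I_*^{-1}r/T.$$

Let $\mathcal P_T(\eta)$ consist of the models in Assumption 1(i) with i.i.d. $N(0,\sigma^2)$ errors, arbitrary $\beta$, a feedback matrix within $\eta$ of $\alpha$, and

$$\max_{0\le j\le2L+2p}\big\|\tilde X'D^j\tilde X/T-\Omega_j\big\|\le\eta,\qquad\max_t\|\tilde x_t\|^2\le\eta T.$$

**Theorem 2 (Local minimax bound).** *Suppose $K/T\to0$, and fix $z>0$.*

*(i) For every $\eta>0$, with the infimum taken over all estimators,*

$$\liminf_{T\to\infty}\,\inf_{\check\theta}\,\sup_{\mathcal P_T(\eta)}\Pr\big(|\check\theta-\theta|>z\sqrt{v_T^*}\big)\ge\Pr(|\mathcal Z|>z).$$

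*(ii) The estimator $\hat\theta$ attains this bound:*

$$\lim_{\eta\downarrow0}\,\limsup_{T\to\infty}\,\sup_{\mathcal P_T(\eta)}\Pr\big(|\hat\theta-\theta|>z\sqrt{v_T^*}\big)=\Pr(|\mathcal Z|>z).$$

The competitors in (i) may use $\Theta$, $\sigma$ and the reference value $\alpha$. The estimator $\hat\theta$ uses only $L$ and $\mathcal J$.

For $L=1$ and $p=0$, $v_T^*$ is the right side of (1) with $S=T\Omega_0$. Theorem 1 guarantees that variance whatever the autocovariances of $\tilde X$ and the distribution of the errors. Hence the right side of (1) is the exact local minimax variance, given $S$, $\alpha$ and $\sigma$, under the assumptions of Theorem 5 of MS. Serially uncorrelated designs and Gaussian errors are least favorable.

## 4 Extension to proportionally many regressors

### 4.1 The optimal transformation

Write $X=[X_f,W]$, where $W$ is known to be strictly exogenous and the $m$ columns of $X_f$ may receive feedback. The matrix $W$ may be empty. Let $r$ involve only the coefficients on $X_f$; a change of basis can always arrange this at the cost of raising $m$ by one.

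Let the $T\times n$ matrix $W_\perp$ be an orthonormal basis of the orthogonal complement of $W$, with $W_\perp=I$ if $W$ is empty. Define

$$G_\ell=W_\perp'D^\ell W_\perp,\qquad G(a)=\sum_{\ell=1}^La_\ell G_\ell,\qquad\tau=\max_{a\neq0}\frac{|\operatorname{tr}G(a)|}{\|G(a)\|_*}.$$

**Assumption 3.** $\tau\le1-c$, and $\|G(a)\|_F^2\ge cT\|a\|^2$ for all $a\in\mathbb R^L$.

The operator norm is dual to the nuclear norm. By the Hahn–Banach theorem, there is therefore an $n\times n$ matrix $\Gamma_*$ with

$$\|\Gamma_*\|=\tau,\qquad\operatorname{tr}\big[G_\ell'(I-\Gamma_*)\big]=0,\quad\ell=1,\dots,L.$$

For $L=1$, write $G=G_1$ and take a polar decomposition $G=(GG')^{1/2}U_G$ with $U_G$ orthogonal. We then use the explicit solution

$$\Gamma_*=\frac{\operatorname{tr}G}{\|G\|_*}\,U_G. \tag{6}$$

Now replace $y$ and $X$ in (2) by $W_\perp'y$ and $W_\perp'X_f$, and drop the coordinates of $\beta$, $r$ and $\alpha$ that belong to $W$. This leaves $r'S^{-1}r$ and $\alpha'S^{-1}\alpha$ unchanged. Let $\hat\Gamma=\Gamma_*+G(\hat\gamma)$, where $\hat\gamma$ solves

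$$\operatorname{tr}\big[G_\ell'(I-\Gamma)M_\Gamma\big]=0\quad(\ell=1,\dots,L),\qquad\sum_\ell|\gamma_\ell|\le(1-\tau)/3. \tag{7}$$

Let $\gamma_0$ be the solution when $\tilde X$ replaces $X$. Define $\hat\beta$, $\hat M$, $e$ and $\hat\sigma^2$ as before. If $W$ is empty, then $\Gamma_*=0$ and (7) reduces to (3).

### 4.2 Inference with Gaussian errors

The variance now contains a term that MS bound from above. We estimate it. Put $\hat x=X(X'(I-\hat\Gamma')X)^{-1}r$, and let $\hat a$ solve the linear system

$$\hat x'G_\ell e=\hat\sigma^2\sum_{k=1}^L\hat a_k\operatorname{tr}\big(G_k'M_{\hat\Gamma'}'G_\ell\hat M\big),\qquad\ell=1,\dots,L.$$

The variance estimator is

$$\hat\omega_T=\hat\sigma^2\|(I-\hat\Gamma')\hat x\|^2+\hat\sigma^4\operatorname{tr}\Big[\big\{G(\hat a)'(I-\hat\Gamma)\hat M\big\}^2\Big].$$

**Theorem 3.** *Suppose Assumption 1 holds with Gaussian errors. Suppose also that either (a) Assumption 3 holds and $m/T\to0$, or (b) $W$ is empty, $L=1$ and $K\le T/4$.*

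*(i) There is a non-random $\omega_T$ such that $(r'\hat\beta-\theta)/\sqrt{\omega_T}\Rightarrow N(0,1)$ and $\hat\omega_T/\omega_T\xrightarrow{p}1$.*

*(ii) If $L=1$, or if $\alpha'(S/T)^{-1}\alpha\to0$, then*

$$\omega_T\le(1+o(1))\,\frac{\sigma^2r'S^{-1}r}{1-\bar\tau^2},$$

*where $\bar\tau=\tau$ in case (a), and $\bar\tau=|\gamma_0|\le K/(T-K)$ in case (b).*

The numerator $\sigma^2r'S^{-1}r$ is the variance that OLS has under strict exogeneity.

### 4.3 The cost of robustness to feedback

Fix $\sigma>0$ and a non-random $T\times(K-1)$ matrix $W$ of full rank. Let $\mathcal Q_T(\eta)$ consist of the models with i.i.d. $N(0,\sigma^2)$ errors, arbitrary $\beta$, and $\tilde X=[\tilde x,W]$ with $\big|\|W_\perp'\tilde x\|^2/T-1\big|\le\eta$, in which only the first regressor receives feedback and $\|\alpha\|\le\eta$.

**Theorem 4.** *Suppose Assumption 3 holds. For all $\eta,z>0$,*

$$\liminf_{T\to\infty}\,\inf_{\check\beta_1}\,\sup_{\mathcal Q_T(\eta)}\Pr\left(|\check\beta_1-\beta_1|>\frac{z\sigma}{\sqrt{T(1-\tau^2)}}\right)\ge\Pr(|\mathcal Z|>z).$$

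Together with case (a) of Theorem 3, this shows that $1/(1-\tau^2)$ is the exact minimax inflation factor for each sequence of controls that satisfies Assumption 3. The statement holds near $\alpha=0$ for every $L$, and over all bounded $\alpha$ for $L=1$. In this sense (6) is the optimal transformation. For example, let $L=1$ and let $W$ contain a dummy for each of the pairs of periods $(1,2),(3,4),\dots$. Then $-2G$ is the identity plus a cyclic shift, so $\tau\to\pi/4$ and the factor is about $2.61$.

We finally return to the case in which no regressor is known to be strictly exogenous. Call a factor $f$ *attainable* on a class of models if some estimator satisfies, for every $z>0$,

$$\limsup_{T\to\infty}\,\sup\Pr\big(|\check\theta-\theta|>z\sqrt{f\sigma^2r'S^{-1}r}\big)\le\Pr(|\mathcal Z|>z),$$

where the supremum is over the class.

**Corollary 1.** *Consider Assumption 1 with Gaussian errors, $L=1$ and an unknown feedback direction.*

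*(i) On the class with $K\le T/4$ and $|\gamma_0|\le\bar\gamma$, where $0<\bar\gamma\le0.3$, the smallest attainable factor is $1/(1-\bar\gamma^2)$.*

*(ii) On the class with $K\le\kappa T$, where $0<\kappa\le1/4$, the factor $(1-\kappa)^2/(1-2\kappa)$ is attainable. No factor below $\big[1-\sin^2(\pi\kappa)/\{\pi(1-\kappa)\}^2\big]^{-1}$ is attainable.*

At $\kappa=1/5$, the upper and lower values in (ii) are $1.067$ and $1.058$. Both upper bounds in the corollary are achieved by the MS estimator. That estimator is thus optimal or nearly so in the worst case over $\alpha$, which occurs near $\alpha=0$, although Theorem 1 shows that it can be far from optimal when the feedback is strong.

## Appendix A: Proofs

### A.1 Auxiliary lemmas

The first lemma collects standard facts. Part (i) is a variance calculation. Part (ii) is Corollary 3.1 of Hall and Heyde (1980) with a constant limit. Part (iii) is Theorem 1.1 of Rudelson and Vershynin (2013).

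**Lemma 1.**

*(i) Under Assumption 1(ii), $\mu'\varepsilon=O_p(\|\mu\|)$ and $\varepsilon'B\varepsilon=\sigma^2\operatorname{tr}B+O_p(\|B\|_F)$ for non-random $\mu$ and $B$.*

*(ii) Consider a martingale difference array. If the sum of the conditional variances tends to one in probability and the sum of the fourth moments tends to zero, then the row sums converge in law to $N(0,1)$.*

*(iii) For a standard Gaussian vector $w$, $\Pr(|w'Bw-\operatorname{tr}B|>x)\le2\exp\{-c\min(x^2/\|B\|_F^2,\,x/\|B\|)\}$.*

Part (ii) of the next lemma is the oblique Frisch–Waugh–Lovell theorem used by MS.

**Lemma 2.** *Let $\|\Gamma\|\le1-c$ and $\Phi=I-\Gamma$, and let $X=[X_1,X_0]$ have full column rank. Let $E$ and $E_\dagger$ be the matrices $M_\Gamma$ and $M_{\Gamma'}$ built from $X_0$ alone. Put $A=\Phi E$, so that $A'=\Phi'E_\dagger$.*

*(i) $X(X'\Phi X)^{-1}X'$ and $M_\Gamma$ have bounded norm, and*

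$$dM_\Gamma=X(X'\Phi X)^{-1}X'(d\Gamma)M_\Gamma,\qquad d(\Phi M_\Gamma)=-M_{\Gamma'}'(d\Gamma)M_\Gamma.$$

*(ii) The first block of $\hat\beta(\Gamma)$ is $(X_1'AX_1)^{-1}X_1'Ay$, and $M_\Gamma=E-EX_1(X_1'AX_1)^{-1}X_1'A$. For $r=(r_1',0)'$, we have $X(X'\Phi'X)^{-1}r=E_\dagger X_1(X_1'A'X_1)^{-1}r_1$.*

*(iii) $2x'Ax-\|A'x\|^2\ge(1-\|\Gamma\|^2)\|M_{X_0}x\|^2$ for every $x$.*

*Proof.* (i) These matrices depend only on the column space of $X$, so take $X'X=I$. Then $\|(X'\Phi X)^{-1}\|\le1/c$. The differentials follow by differentiating the inverse.

(ii) Eliminating the second block from $X'\Phi(y-Xb)=0$ gives $y-Xb=E(y-X_1b_1)$ and $X_1'A(y-X_1b_1)=0$. Eliminating it from $X'\Phi'Xb=r$ gives $Xb=E_\dagger X_1b_1$ and $X_1'A'X_1b_1=r_1$.

(iii) Let $w=E_\dagger x$. Then $x-w$ lies in the span of $X_0$, while $A'x=\Phi'w$ is orthogonal to that span. The left side therefore equals $2w'\Phi'w-\|\Phi'w\|^2=\|w\|^2-\|\Gamma'w\|^2$. Finally, $\|w\|\ge\|M_{X_0}x\|$. ∎

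Lemmas 3 and 4 are stated in the reduced coordinates of Section 4.1, under (a) or (b) of Theorem 3. They do not use Gaussianity. The setting of Section 3 is case (a) with $W$ empty. Let $F_X(\gamma)$ be the vector of traces in (7), and let $\mathcal B$ be the constraint set there.

**Lemma 3.** *For large $T$ and every $X$ of full column rank, $F_X$ has a unique root in $\mathcal B$. On $\mathcal B$, we have $\|F_X(\gamma)-F_X(\tilde\gamma)\|\ge cT\|\gamma-\tilde\gamma\|$, and the singular values of the Jacobian are at least $cT$. The root is $O(m/T)$ in case (a). In case (b), its absolute value is at most $K/(T-K)$.*

*Proof.* (a) The matrix $\mathcal G=[\operatorname{tr}(G_k'G_\ell)]$ satisfies $\mathcal G\succeq cTI$. By the definition of $\Gamma_*$,

$$F_X(\gamma)=-\mathcal G\gamma-f(\gamma),\qquad f_\ell(\gamma)=\operatorname{tr}[G_\ell'\Phi(I-M_\Gamma)].$$

The matrix $I-M_\Gamma$ and its derivatives have rank at most $m$ and bounded norm. So $f$ and its Jacobian are $O(m)$ on $\mathcal B$. For large $T$, the map $\gamma\mapsto-\mathcal G^{-1}f(\gamma)$ is thus a contraction of $\mathcal B$, with values and Lipschitz constant of order $m/T$. All claims follow.

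(b) Take $X'X=I$, and put $R=X'DX$ and $Y=(I-\gamma R)^{-1}$. Direct calculation gives

$$F_X(\gamma)=-\gamma(T-K)+\operatorname{tr}[Y(\gamma I-R')],\qquad\frac{dF_X}{d\gamma}=-(T-K)+\operatorname{tr}[Y^2(I-RR')].$$

For $|\gamma|\le1/3$, the derivative is at most $-(T-K)+9K/4\le-3T/16$.

Let $J$ be the symmetric part of $I-\gamma R$, so that $(1-|\gamma|)I\preceq J\preceq(1+|\gamma|)I$. Write $I-\gamma R=J^{1/2}(I+J_1)J^{1/2}$ with $J_1$ skew-symmetric. The symmetric part of $Y$ is then $J^{-1/2}(I+J_1'J_1)^{-1}J^{-1/2}\preceq J^{-1}$. Since $2J-(1-\gamma^2)I\succeq0$,

$$\gamma\operatorname{tr}[Y(\gamma I-R')]=\operatorname{tr}\big[Y\{2J-(1-\gamma^2)I\}\big]-K\le K-(1-\gamma^2)\operatorname{tr}J^{-1}\le K|\gamma|.$$

Hence $\gamma F_X(\gamma)\le-\gamma^2(T-K)+K|\gamma|$. The right side is non-positive at $\gamma=\pm1/3$, so a root exists. The same inequality bounds the root. ∎

**Normalization.** All our estimators are invariant to a change of basis of the regressors and scale with $r$. We may therefore assume $\tilde X'\tilde X=TI$ and $\|r\|=1$, which gives $\|\alpha\|\le C$. After a further rotation, $r$ and $\alpha$ are supported on the first $\min(m,L+1)$ coordinates, and we use the same symbols for their restrictions to those coordinates. Split $X=[X_1,X_0]$ accordingly. Then $X_0$ is non-random and orthogonal to $\tilde X_1$, and

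$$X_1=\tilde X_1+W_\perp'\sum_\ell(D^\ell\varepsilon+d_\ell)\alpha_\ell'. \tag{8}$$

Here the boundary term $d_\ell$ is $O_p(1)$ and vanishes outside its first $\ell$ entries.

From now on, $E$, $E_\dagger$ and $A$ are evaluated at $\Gamma_0=\Gamma_*+G(\gamma_0)$, so they are non-random. Put $\varepsilon_*=W_\perp'\varepsilon$ and $\delta=\hat\beta-\beta$, and let $\delta_1$ be the first block of $\delta$. Define

$$Q_1=\frac1T\Big[\tilde X_1'A\tilde X_1+\sigma^2\sum_{k,\ell}\alpha_k\alpha_\ell'\operatorname{tr}(AG_{\ell-k})\Big].$$

**Lemma 4.** *Suppose Assumption 1 holds. With probability approaching one, $X$ has full rank and $\hat\gamma-\gamma_0=O(1/T)$. Moreover:*

*(i) $\operatorname{tr}(G_\ell'A)=O(1)$, $\|Q_1\|+\|Q_1^{-1}\|\le C$, and $X_1'AX_1/T=Q_1+o_p(1)$.*

*(ii) $\delta_1=Q_1^{-1}X_1'A\varepsilon_*/T+o_p(T^{-1/2})=O_p(T^{-1/2})$, and $e=E\varepsilon_*-EX_1\delta_1+O_p(T^{-1/2})$. In particular, $e-E\varepsilon_*=O_p(1)$ and $\hat\sigma^2-\sigma^2=O_p(T^{-1/2})$.*

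*(iii) Let $W$ be empty and $K/T\to0$, and put $\Sigma=I_K+\sigma^2\alpha\alpha'$. Then $\|E-I\|_F=O(\sqrt K)$. For every bounded non-random $q\in\mathbb R^K$,*

$$q'\Sigma\delta=q'X'\varepsilon/T+o_p(T^{-1/2}).$$

*Proof.* By (8) and Lemma 1(i), $X_1'M_{X_0}X_1/T\succeq I+o_p(1)$, so $X$ has full rank with probability approaching one. By Lemma 2(ii), the matrices $M_\Gamma$ built from $X$, $\tilde X$ and $X_0$ differ by matrices of bounded rank and norm. Hence $F_X$, $F_{\tilde X}$ and $F_{X_0}$ differ by $O(1)$ uniformly on $\mathcal B$. This gives $\operatorname{tr}(G_\ell'A)=O(1)$ and, by Lemma 3, $\hat\gamma-\gamma_0=O(1/T)$.

Lemma 2(iii) shows that $A+A'\succeq cM_{X_0}$. The first term of $Q_1$ therefore has symmetric part at least $cI$. The second term is the expectation of a quadratic form in $A$, so its symmetric part is positive semi-definite. This bounds $Q_1^{-1}$. Lemma 1(i) gives the rest of (i), and also $X_1'A\varepsilon_*=O_p(\sqrt T)$.

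Replacing $\Gamma_0$ by $\hat\Gamma$ changes $E$, $E_\dagger$ and $A$ by $O(1/T)$ in norm. The expansions in (ii) now follow from Lemma 2(ii). They imply $e'e=\sigma^2\|E\|_F^2+O_p(\sqrt T)$. Also $\|\hat M\|_F^2=\|E\|_F^2+O(1)$ and $\|E\|_F^2\ge n-m\ge cT$. This proves the claim about $\hat\sigma^2$.

In (iii), $E-I$ has rank at most $K$ and $\|\Gamma_0\|=O(K/T)$. So $E-I$ and $A-I$ have Frobenius norm $O(\sqrt K)$. Since $X_0'\tilde X_1=0$,

$$A'\tilde X_1=\Phi'\big\{\tilde X_1+X_0(X_0'\Phi'X_0)^{-1}X_0'\Gamma_0'\tilde X_1\big\}=\tilde X_1+o(\sqrt T).$$

Thus $Q_1$ is the leading block of $\Sigma$ up to $o(1)$. By Lemma 1(i) and $\operatorname{tr}(D^{-\ell}A)=O(1)$, we also have $X_1'A\varepsilon=X_1'\varepsilon+o_p(\sqrt T)$. Apply (ii) with the rotation chosen for $q$ in place of $r$. ∎

**Lemma 5.** *For each fixed $h\ge0$, let $P_h$ be a centered Gaussian law with covariance $I+hR/\sqrt T+R_h$, where $\|R\|\le C$, $\|R\|_F^2\le2T$ and $\|R_h\|_F\to0$. For all $z,\nu>0$ there is a finite set $\mathcal H$ such that*

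$$\liminf_{T\to\infty}\,\inf_{\check h}\,\max_{h\in\mathcal H}P_h(|\check h-h|>z)\ge\Pr(|\mathcal Z|>z)-\nu,$$

*where $\check h$ may be randomized.*

*Proof.* Fix $\bar z>z$ and let $h_i=2\bar zi$ for $i=0,\dots,k$. Relative to the covariance of $P_{h_i}$, the covariance of $P_{h_{i+1}}$ has eigenvalues $1+\lambda_j$ with $\max_j|\lambda_j|\to0$ and $\sum_j\lambda_j^2/2\le4\bar z^2+o(1)$. Under $P_{h_i}$, the log likelihood ratio is

$$\tfrac12\sum_j\big\{\lambda_jw_j^2/(1+\lambda_j)-\log(1+\lambda_j)\big\}$$

with independent standard Gaussian $w_j$. Along any subsequence on which $\sum_j\lambda_j^2/2\to d^2$, it converges to $N(-d^2/2,d^2)$. The total variation distance then tends to $\Pr(|\mathcal Z|\le d/2)\le\Pr(|\mathcal Z|\le\bar z)$.

The events $\{|\check h-h_i|\le z\}$ are disjoint, and the densities satisfy $\max_ip_i\le p_0+\sum_i(p_{i+1}-p_i)_+$. Therefore

$$\sum_{i=0}^kP_{h_i}(|\check h-h_i|\le z)\le1+k\Pr(|\mathcal Z|\le\bar z)+o(1).$$

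Divide by $k+1$, and take $k$ large and $\bar z$ close to $z$. ∎

### A.2 Proofs of the main results

**Proof of Theorem 1.** We use the normalization above with $W$ empty. Lemma 4 gives $e-\varepsilon=o_p(\sqrt T)$. It also gives $\mu'e=O_p(\|\mu\|)$ for non-random $\mu$.

*Step 1: the instruments.* By Assumption 2(ii), every null vector of $\tilde Z$ is a null vector of $Z$ and of $\Psi'$. We may discard these directions and change basis so that $\tilde Z'\tilde Z=TI$, without changing $P_Z$, $V$ or $\Lambda$. The $L|\mathcal J|$ functionals $h\mapsto\alpha_\ell'h_j$ then have bounded norm. Rotate them into a leading block of bounded dimension. This gives $Z=[Z_1,Z_0]$, where $Z_0$ is non-random and

$$Z_1=\tilde Z_1+U\Psi_1'+\Delta,\qquad Z_0'\tilde Z_1=0,\qquad\|\Psi_1\|\le C.$$

The boundary term $\Delta$ is $O_p(1)$ and is supported on a non-random set of boundedly many rows.

Put $N=\sigma^2\Psi_1'\Psi_1$ and $\bar V=\sigma^2\tilde Z_1\Psi_1$. Then $V=\bar V\iota$, $\Lambda=\iota'N\iota$ and $V'V=T\sigma^2\Lambda$. Write $\bar P=P_{Z_0}=I-\bar M$, so that

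$$P_Z=\bar P+\bar MZ_1(Z_1'\bar MZ_1)^{-1}Z_1'\bar M.$$

Since $\bar P$ has rank $O(K)$, we have $\bar PU=o_p(\sqrt T)$. Lemma 1(i) now gives $Z_1'\bar MZ_1/T=I+\sigma^2\Psi_1\Psi_1'+o_p(1)$ and $Z_1'\bar M\hat U/T=\sigma^2\Psi_1+o_p(1)$. Hence

$$(Z_1'\bar MZ_1)^{-1}Z_1'\bar M\hat U=\sigma^2\Psi_1(I+N)^{-1}+o_p(1), \tag{9}$$

and $P_Z\hat U=(\bar V+UN)(I+N)^{-1}+o_p(\sqrt T)$. It follows that

$$\hat\Pi=N(I+N)^{-1}+o_p(1),\qquad(I-\hat\Pi)^{-1}=I+N+o_p(1),\qquad\hat V=V+o_p(\sqrt T). \tag{10}$$

Because $\tilde X'D^\ell\varepsilon/T=O_p(\sqrt{K/T})$, we also have $\hat\alpha=\alpha+o_p(1)$ and $X'X/T=\Sigma+o_p(1)$.

*Step 2: the centered moments.* The system (5) has coefficient matrix $TI+O(K)$ and right side $O(K)$. Its solution is therefore unique and of order $K/T$. Let $H_0$ solve the same system with $(\bar M,E)$ in place of $(M_Z,\hat M)$. This replacement changes each trace by $O(1)$. So $H-H_0=O(1/T)$, and $H_0$ is non-random.

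For the same reason, the traces in $\xi_k$ and $\zeta_k$ equal $\operatorname{tr}(E'D^kE)$ and $\operatorname{tr}(E'D^k\bar PH_0E)$ up to $O(1)$. Both are $O(K)$. Replacing $\hat\sigma^2$ by $\sigma^2$ thus costs $O_p(K/\sqrt T)=o_p(\sqrt T)$.

Let $B$ be non-random with bounded norm. Suppose $\|B-\bar B\|_F=o(\sqrt T)$, where $\bar B=0$ or $\bar B=D^k$ for some $k\in\mathcal K$. Insert the expansion of $e$ from Lemma 4(ii), and use Lemma 1(i) and $\|E-I\|_F=o(\sqrt T)$. This gives

$$\begin{aligned}\varepsilon'Be-\sigma^2\operatorname{tr}(BE)&=\varepsilon'\bar B\varepsilon-\sigma^2\sum_\ell\operatorname{tr}(\bar BD^\ell)\,\alpha_\ell'\delta+o_p(\sqrt T),\\ e'Be-\sigma^2\operatorname{tr}(E'BE)&=\varepsilon'\bar B\varepsilon-\sigma^2\sum_\ell\operatorname{tr}\big[(\bar B+\bar B')D^\ell\big]\alpha_\ell'\delta+o_p(\sqrt T).\end{aligned} \tag{11}$$

Apply the first line to $B=D^k\bar MH_0$, for which $\operatorname{tr}(BE)=0$, and the second line to $B=D^k$:

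$$\begin{aligned}\varepsilon'D^k\bar MHe&=\varepsilon'D^k\varepsilon-T\sigma^2\alpha_{-k}'\delta+o_p(\sqrt T),\\ \xi_k&=\varepsilon'D^k\varepsilon-T\sigma^2(\alpha_k+\alpha_{-k})'\delta+o_p(\sqrt T).\end{aligned}$$

So $\xi=O_p(\sqrt T)$ and $U'\bar MHe=\xi+T\sigma^2\iota\alpha'\delta+o_p(\sqrt T)$.

Next, $\tilde Z_1'\bar MHe=\tilde Z_1'e+o_p(\sqrt T)$, because $(H_0'-I)\tilde Z_1$ is non-random and $o(\sqrt T)$. Any given entry of $\bar MHe$ is $O_p(1)$, so $\Delta'\bar MHe=O_p(1)$. Therefore

$$Z_1'\bar MHe=\tilde Z_1'e+\Psi_1(\xi+T\sigma^2\iota\alpha'\delta)+o_p(\sqrt T)=O_p(\sqrt T).$$

Now apply the second line of (11) with $B=D^k\bar PH_0$ and $\bar B=0$. It shows that the trace in $\zeta_k$ cancels $e'D^k\bar PHe$ up to $o_p(\sqrt T)$. By (9),

$$\zeta=(I+N)^{-1}\big\{\bar V'e+N(\xi+T\sigma^2\iota\alpha'\delta)\big\}+o_p(\sqrt T).$$

Combine this with (10) and with $V'e=V'\varepsilon-V'\tilde X\delta+O_p(1)$:

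$$\hat g=V'\varepsilon+(T\sigma^2\Lambda\alpha'-V'\tilde X)\delta+o_p(\sqrt T)=O_p(\sqrt T). \tag{12}$$

*Step 3: the limit distribution.* Define

$$Q=\Sigma+\alpha(\sigma^2\Lambda\alpha'-V'\tilde X/T),\qquad\mathcal I=\Sigma+\sigma^2\alpha\Lambda\alpha',$$

$$\mathcal V=(\tilde X-V\alpha')'(\tilde X-V\alpha')/T+\sigma^2\alpha\alpha'.$$

Expanding $\mathcal V$ gives the identity

$$Q+Q'=\mathcal V+\mathcal I. \tag{13}$$

As $\mathcal I\succeq I$, both $Q$ and $Q^{-1}$ are bounded. Step 1 gives $\hat Q/T=Q+o_p(1)$. Let $b$ solve $Q'b=r$. By (12) and Lemma 4(iii),

$$\hat\theta-\theta=b'Q\delta-b'\alpha V'\varepsilon/T-b'(Q-\Sigma)\delta+o_p(T^{-1/2})=b'(X-V\alpha')'\varepsilon/T+o_p(T^{-1/2}).$$

Set $v_T=\sigma^2b'\mathcal Vb/T$ and $\mu=(\tilde X-V\alpha')b$. Since $c\le\|b\|\le\|\mu\|/\sqrt T+C\|\alpha'b\|$, we have $b'\mathcal Vb\ge c$.

The leading term is $T^{-1}\sum_t(\mu_t+\sum_\ell b'\alpha_\ell\varepsilon_{t-\ell})\varepsilon_t$, a sum of martingale differences. Its conditional variances sum to $\sigma^2\|(X-V\alpha')b\|^2/T^2=v_T(1+o_p(1))$. Assumption 2(i) gives $\max_t\mu_t^2=o(T)$, and $\|\mu\|^2=O(T)$. After division by $\sqrt{v_T}$, the fourth moments therefore sum to $o(1)$. Lemma 1(ii) yields the Gaussian limit, and Step 1 yields $\hat v_T/v_T\to_p1$.

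By (13),

$$b'\mathcal Vb=2r'b-b'\mathcal Ib\le r'\mathcal I^{-1}r,$$

which is the stated variance bound. The claim about $r'\hat\beta$ follows from Lemma 4(iii) and the same martingale argument with $V=0$ and $b=\Sigma^{-1}r$. ∎

**Proof of Theorem 2.** (i) We construct priors that concentrate on $\mathcal P_T(\eta)$ and apply Lemma 5. Put $b=\sigma\mathcal I_*^{-1}r/(r'\mathcal I_*^{-1}r)^{1/2}$. This vector is bounded, and $r'b/\sqrt T=\sqrt{v_T^*}$.

*The least favorable change in the feedback.* For $\phi_1,\dots,\phi_L\in\mathbb R^K$, and $\phi_j=0$ otherwise, let $\psi\in\mathbb R^{TK}$ have blocks

$$\psi_j=\sum_{k=1}^L\alpha_{j-k}\alpha_k'b-\phi_j,$$

with positions read modulo $T$. These blocks vanish outside $\{1,\dots,2L\}$, and $\psi_{\mathcal J}=\Psi\iota\alpha'b$. Choose $\phi$ to minimize $\psi'\Theta\psi$. The minimizer is bounded because the eigenvalues of $\Theta$ lie in $[c,C]$.

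The first-order conditions say that $(\Theta\psi)_j=0$ for $j=1,\dots,L$. Since $\Theta$ is banded, $\Theta\psi$ is supported on $\mathcal J$. Hence $\psi_{\mathcal J}=\Omega_{\mathcal J}(\Theta\psi)_{\mathcal J}$, and

$$\sigma^2\psi'\Theta\psi=\sigma^2\psi_{\mathcal J}'\Omega_{\mathcal J}^{-1}\psi_{\mathcal J}=b'\alpha\Lambda_*\alpha'b. \tag{14}$$

*The priors.* Let $\Xi$ be a $T\times K$ matrix, independent of the errors, whose stacked rows are $N(0,\Theta^{-1})$. For fixed $h$, put $u=h/\sqrt T$ and take

$$\beta=ub,\qquad\text{feedback vectors }\alpha_\ell+u\phi_\ell,\qquad\tilde X=\Xi+u\sum_\ell D^\ell\Xi b\,\alpha_\ell'.$$

Then $\theta=h\sqrt{v_T^*}$ and $\tilde X-\Xi=O_p(1)$.

For unit vectors $q_1$ and $q_2$, the variable $q_1'\Xi'D^j\Xi q_2$ is a Gaussian quadratic form with bounded norm, rank at most $T$ and mean $Tq_1'\Omega_jq_2$. By Lemma 1(iii), it deviates from its mean by a fixed multiple of $T$ with probability at most $2e^{-cT}$. A union bound over $1/4$-nets of size $9^K$ gives $\Xi'D^j\Xi/T-\Omega_j=o_p(1)$. The same inequality shows that the largest squared row norm of $\Xi$ is $o_p(T)$. Each prior thus gives $\mathcal P_T(\eta)$ probability tending to one.

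*The experiment.* Reveal the presample errors to the statistician, which can only help. Define $\varepsilon_t^\circ=y_t$ for $t\ge1$ and $\varepsilon_t^\circ=\varepsilon_t$ for $t\le0$, and let $x_t^\circ=x_t-\sum_\ell\alpha_\ell\varepsilon^\circ_{t-\ell}$. This is an invertible transformation of the data that does not depend on $h$. Substitution gives

$$\varepsilon^\circ\doteq\varepsilon+u\Big(\Xi b+\sum_\ell(\alpha_\ell'b)D^\ell\varepsilon\Big),\qquad X^\circ\doteq\Xi-u\sum_{j=1}^{2L}D^j\varepsilon\psi_j'.$$

Here $\doteq$ omits two kinds of linear maps of the errors and $\Xi$. Boundary terms have bounded rank and norm $O(u)$. Higher-order terms have rank $O(T)$ and norm $O(u^2)$. Both have vanishing Frobenius norm.

Standardize the errors by $\sigma$ and the stacked rows of $\Xi$ by $\Theta^{1/2}$. The displayed map becomes $I+uB$, where $\|B\|\le C$ and

$$\|B\|_F^2=T\big\{b'\Omega_0b/\sigma^2+\|\alpha'b\|^2+\sigma^2\psi'\Theta\psi\big\}=Tb'\mathcal I_*b/\sigma^2=T$$

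by (14). Moreover, for $T>2L$,

$$\operatorname{tr}B^2=\operatorname{tr}\Big[\Big(\sum_\ell(\alpha_\ell'b)D^\ell\Big)^2\Big]-2\sum_{j=1}^{2L}(\psi_j'b)\operatorname{tr}D^j=0.$$

Lemma 5 therefore applies with $R=B+B'$, for which $\|R\|_F^2=2T$. The error probability under each prior is at most the supremum over $\mathcal P_T(\eta)$ plus $o(1)$. This proves (i).

(ii) Take any $\eta_T\to0$ and any sequence of models in $\mathcal P_T(\eta_T)$. Then $S/T-\Omega_0\to0$ and $\tilde Z'\tilde Z/T-\Omega_{\mathcal J}\to0$. The eigenvalues of $\Omega_0$ and $\Omega_{\mathcal J}$ are bounded and bounded away from zero. So Assumptions 1 and 2 hold, and Theorem 1 gives a Gaussian limit with $v_T\le(1+o(1))v_T^*$. A diagonal argument gives the upper bound in (ii), and (i) gives equality. ∎

**Proof of Theorem 3.** (i) Let $b$ solve $Q_1'b=r$, and put $a=\alpha'b$. By Lemma 4 and (8),

$$T(r'\hat\beta-\theta)=\mu'\varepsilon+\varepsilon'B\varepsilon+o_p(\sqrt T),\qquad\mu=W_\perp A'\tilde X_1b,\qquad B=\sum_\ell a_\ell D^{-\ell}W_\perp AW_\perp'.$$

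Here $\operatorname{tr}B=O(1)$ and $\|B\|\le C$. The leading term has variance

$$T^2\omega_T=\sigma^2\|\mu\|^2+\sigma^4\big(\|B\|_F^2+\operatorname{tr}B^2\big).$$

Lemma 2(iii) gives $b'\tilde X_1'A\tilde X_1b\ge cT$, so $\|\mu\|^2\ge cT$ and $T^2\omega_T\ge cT$. For Gaussian errors, the cumulant of order $j\ge3$ is $O(\|\mu\|^2\|B\|^{j-2}+T\|B\|^j)=O(T)$. This proves asymptotic Gaussianity.

By Lemma 2(ii), $T\hat x=E_\dagger X_1b+o_p(\sqrt T)$. Lemma 1(i) then gives

$$T^2\|(I-\hat\Gamma')\hat x\|^2=\|\mu\|^2+\sigma^2\|B\|_F^2+o_p(T),$$

$$\hat x'G_\ell e=\frac{\sigma^2}T\sum_ka_k\operatorname{tr}(G_k'E_\dagger'G_\ell E)+o_p(1).$$

The last traces differ by $O(1)$ from those that define $\hat a$. By Lemma 2(i), the latter are the entries of minus the Jacobian of $F_X$ at $\hat\gamma$. Lemma 3 thus gives $T\hat a=a+o_p(1)$. Since $\operatorname{tr}B^2=\operatorname{tr}[\{G(a)'A\}^2]$, we conclude that $\hat\omega_T/\omega_T\to_p1$.

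(ii) We claim that, when $L=1$,

$$\|A\|_F^2+\operatorname{tr}[(G'A)^2]\le2\operatorname{tr}A+o(T). \tag{15}$$

Lemma 2(iii) gives $\|\mu\|^2\le2b'\tilde X_1'A\tilde X_1b-(1-\|\Gamma_0\|^2)T\|b\|^2$. If $L=1$, add $\sigma^2a^2$ times (15). If instead $\alpha\to0$, all terms involving $a$ are $o(T)$. In both cases, using $b'Q_1b=r'b$,

$$T\omega_T/\sigma^2\le2r'b-(1-\|\Gamma_0\|^2)\|b\|^2+o(1)\le\frac{\|r\|^2}{1-\|\Gamma_0\|^2}+o(1).$$

By Lemma 3, this is the assertion. It remains to prove (15).

In case (a), $\|A-(I-\Gamma_*)\|_F=o(\sqrt T)$. We may therefore take $A=I-tU_G$ with $t=\operatorname{tr}G/\|G\|_*$. Then $AA'=(1+t^2)I-t(U_G+U_G')$ and $2\operatorname{tr}A-\|A\|_F^2=(1-t^2)n$. Since $\|G\|\le1$,

$$\operatorname{tr}[(G'A)^2]\le\operatorname{tr}(GG'AA')\le\operatorname{tr}\big[(GG')^{1/2}AA'\big]=(1-t^2)\|G\|_*\le(1-t^2)n.$$

In case (b), $G=D$. Write $\gamma=\gamma_0$, $P_0=P_{X_0}=I-M_0$, $n_0=\operatorname{tr}M_0$ and $Y=P_0E$. Then $E=M_0+Y=EM_0$ and $P_0A=0$, so $E'A=A$. Because $\Phi'\Phi=\Phi+\Phi'-(1-\gamma^2)I$,

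$$2\operatorname{tr}A-\|A\|_F^2=(1-\gamma^2)\|E\|_F^2,\qquad\|E\|_F^2=n_0+\|Y\|_F^2.$$

The matrix $M_0D'A=M_0D'E-\gamma M_0$ has trace $O(1)$. Hence

$$\operatorname{tr}[(D'A)^2]=\operatorname{tr}[(M_0D'E)^2]-\gamma^2n_0+O(1)\le\|E\|_F^2-\|P_0D'E\|_F^2-\gamma^2n_0+O(1).$$

It suffices to show that $\|P_0D'E\|_F\ge|\gamma|\,\|Y\|_F$.

From $P_0A=0$ we get $Y=\gamma P_0D(M_0+Y)$, so $(1-|\gamma|)\|Y\|_F\le|\gamma|\,\|P_0DM_0\|_F$. Next, $\|P_0DM_0\|_F=\|P_0D'M_0\|_F$, since both squares equal $\operatorname{tr}P_0-\|P_0DP_0\|_F^2$. Therefore

$$|\gamma|\,\|P_0D'E\|_F\ge|\gamma|\big(\|P_0D'M_0\|_F-\|Y\|_F\big)\ge(1-2|\gamma|)\|Y\|_F\ge\gamma^2\|Y\|_F,$$

where the last step uses $|\gamma|\le1/3$. This proves (15). ∎

**Proof of Theorem 4.** Choose $\phi\in\mathbb R^L$ such that $F=G(\phi)$ satisfies $\|F\|_*=T$ and $\operatorname{tr}F=\tau T$. The vector $\phi$ is bounded, because

$$cT\|\phi\|^2\le\|F\|_F^2\le\|F\|\,\|F\|_*\le\sqrt L\,\|\phi\|\,T.$$

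Assumption 3 also implies $n\ge cT$. For $\nu\in(0,1)$, define

$$\Upsilon=(1-\nu)(FF')^{1/2}+\nu(T/n)I,\qquad b=\sigma\big\{1-2\tau^2+\tau^2/(1-\nu)\big\}^{-1/2}.$$

Then $\operatorname{tr}\Upsilon=T$, and $\Upsilon$ and $\Upsilon^{-1}$ are bounded.

For fixed $h$, put $u=hb/\sqrt T$. Let $\beta_1=u$, let the first regressor have feedback coefficients $-u\tau\phi/\sigma^2$, and draw $W_\perp'\tilde x\sim N(0,\Upsilon)$. Independently, give the coordinates of $P_W\tilde x$ in an orthonormal basis of the span of $W$ the prior $N(0,\rho_1I)$. Give the coordinates of $W\beta_W$ the prior $N(0,\rho_2I)$, where $\beta_W$ is the coefficient on $W$. For any $\rho_1$ and $\rho_2$, these priors give $\mathcal Q_T(\eta)$ probability tending to one.

Let $x$ be the first regressor, and put $x_*=W_\perp'x$ and $y_*=W_\perp'y$. A fixed shift of $N(0,\rho I)$ becomes negligible in total variation as $\rho\to\infty$. So, for each $T$ and any finite set of values of $h$, we can take $\rho_1$ and then $\rho_2$ so large that the following holds up to total variation $1/T$: the pair $(P_Wx,P_Wy)$ is independent of $(x_*,y_*)$ and has a law that does not depend on $h$. It therefore suffices to consider randomized estimators based on $(x_*,y_*)$.

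This pair is centered Gaussian. Up to matrices of vanishing Frobenius norm,

$$\operatorname{Var}(x_*)=\Upsilon,\qquad\operatorname{Var}(y_*)=\sigma^2I,\qquad\operatorname{Cov}(x_*,y_*)=u(\Upsilon-\tau F).$$

After standardization, its covariance has the form in Lemma 5. The off-diagonal block of $R$ is $(b/\sigma)\Upsilon^{-1/2}(\Upsilon-\tau F)$, and the diagonal blocks are zero. Since $\operatorname{tr}(F'\Upsilon^{-1}F)\le T/(1-\nu)$,

$$\frac{\|R\|_F^2}{2T}=\frac{b^2}{\sigma^2T}\big\{T-2\tau^2T+\tau^2\operatorname{tr}(F'\Upsilon^{-1}F)\big\}\le1.$$

Lemma 5 gives the asserted bound with $zb/\sqrt T$ as the threshold, for every $z$. As $\nu\to0$, we have $b\sqrt{1-\tau^2}/\sigma\to1$ uniformly in $T$. The result follows by continuity of the Gaussian tail. ∎

**Proof of Corollary 1.** The upper bounds follow from case (b) of Theorem 3, which holds along every sequence of models in the class.

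For the lower bounds, take $\kappa'\in(0,1/4)$. Let $W$ consist of a constant and the sines and cosines at the lowest $\lfloor\kappa'T/2\rfloor$ positive Fourier frequencies. Its span is invariant under $D$, so $G$ is orthogonal and

$$\tau=\frac{|\operatorname{tr}G|}n\to\frac{\sin(\pi\kappa')}{\pi(1-\kappa')}.$$

Assumption 3 holds. Theorem 4 with $\eta$ small rules out every factor below the limit of $1/(1-\tau^2)$. Letting $\kappa'\uparrow\kappa$ proves (ii).

For the designs $\tilde X=[\tilde x,W]$, the trace in (3) equals $\operatorname{tr}G-\gamma n+O(1)$ by Lemma 2(ii). Hence $|\gamma_0|=\tau+O(1/T)$. The limit of $\tau$ is continuous in $\kappa'$, vanishes at zero, and exceeds $0.3$ at $\kappa'=1/4$. Choosing $\kappa'$ so that this limit approaches $\bar\gamma$ from below proves (i). ∎
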